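# One Identity and Two Counterexamples: On Noise Risk Stability and Learnability Under Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model trained on imputed data is fitted to one sample but judged on the distribution of another. The main theorem of Campagner (ECML PKDD 2025) states that *noise risk stability* is sufficient for learning in this setting, with an explicit risk bound, and is necessary under uniform convergence. The theorem cannot be proved at its printed strength, because its sufficiency claim is false. In this article we give three results: 1) under uniform convergence, or a condition on the algorithm that it implies, both directions and a bound of the stated form follow from one identity and one union bound; 2) some learnable class has a perfectly stable empirical risk minimizer, and yet no algorithm learns it under imputation; 3) without uniform convergence necessity fails too, which answers a question of that paper.

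**Keywords:** Imputation · Missing Data · Learnability · Uniform Convergence

## 1 Introduction

Incomplete training sets are routinely filled in before a model is fitted. The learner then measures its error on data that were partly invented, and one would like to know when this error still bounds the true risk.

Earlier work has treated concept learning from partial observations [8], the consistency of prediction after imputation [5, 6], and finite-sample bounds for linear models [1]. The closest work is that of Campagner [2], whose framework we use. It defines learnability under imputation for general model classes and, in its Theorem 1, characterizes this notion by noise risk stability. For complete data, characterizations in a similar spirit use replace-one stability [10] or robustness [11].

In this paper we look for the simplest proof of Campagner's theorem, and we make three contributions. First, we prove a corrected form of it by a single argument that covers both directions. Second, we show that the correction is needed: the printed sufficiency claim is false, and the printed bound can fail even under uniform convergence if its generalization term is specific to the algorithm. Finally, we show that uniform convergence cannot be dropped from the necessity claim.

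The proofs of [2] are in an external supplement that we were unable to consult, so we make no line-by-line comparison with them. Adding and subtracting an empirical risk is a standard device, also used in [2, footnote 3], and we claim no credit for it. Our counterexamples use the familiar idea of memorizing a finite set, as in the examples of Daniely et al. [3]; see also [10] for learnability without uniform convergence. Moscovich and Rosset [9, Sect. 7] showed, in a different setting, that a pathological preprocessing step can destroy generalization.

## 2 Background and Mathematical Notation

Let $X\subseteq\mathbb R^d$ be the instance space, $Y$ the target space, and $\mathcal D$ a distribution on $X\times Y$. Let $\mathcal H$ be a class of models $h:X\to Z$, where $Z$ is any set, and let $l:X\times Y\times\mathcal H\to[0,b]$ be a loss. We write $R(h)$ for the expected loss under $\mathcal D$ and $\hat R_U(h)$ for the average loss on a sample $U$. A learning algorithm maps finite samples to $\mathcal H$. Throughout, $\delta\in(0,1)$, and all random quantities are assumed measurable.

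A *corruption mechanism* Corrupt hides some feature values and then imputes them. It turns $S=((x_i,y_i))_{i\le m}\sim\mathcal D^m$ into
$$T=\big((\mathrm{Corrupt}_S(x_i,y_i),\,y_i)\big)_{i\le m},$$
which has the same labels as $S$. Its *noise function* $\epsilon_{\rm Corrupt}(m,\delta)>0$ is non-increasing in both arguments and bounds $\mathbb E\|\mathrm{Corrupt}_S(x,y)-x\|$ with probability larger than $1-\delta$. Our results hold whether this expectation is over a fresh instance or over the sample.

The set $\mathcal A_{\mathcal H}$ consists of the algorithms $A$ for which there is a function $\epsilon_L^A$, tending to $0$ as $m\to\infty$, such that for all $\mathcal D,m,\delta$,
$$\Pr\Big[\,|R(A(S))-\hat R_S(A(S))|\le\epsilon_L^A(m,\delta)\Big]>1-\delta. \tag{1}$$
The class $\mathcal H$ is *learnable* if $\mathcal A_{\mathcal H}\neq\emptyset$. It satisfies *uniform convergence* if $\sup_{h\in\mathcal H}|R(h)-\hat R_S(h)|$ obeys a bound of the same kind, denoted $\epsilon_{UC}(m,\delta)$.

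## 3 Learnability with Missing Data from One Identity

The two notions introduced in [2] concern the gaps
$$G_A=R(A(T))-\hat R_T(A(T)),\qquad N_A=\hat R_S(A(T))-\hat R_T(A(T)).$$
We state them together.

**Definition 1.** *A* rate *is a function $r(m,\epsilon,\delta)$ with $\limsup_{m\to\infty,\epsilon\to0}r(m,\epsilon,\delta)\le0$ for each $\delta$. A gap $Q$ is* controlled *by $r$, with constant $c\in(0,1]$, if for all $\mathcal D$, Corrupt, $m$, $\delta$ and all $\epsilon\ge\epsilon_{\rm Corrupt}(m,c\delta)$,*
$$\Pr[\,Q\le r(m,\epsilon,\delta)\,]>1-\delta .$$
*An algorithm $A$ is* noise risk stable *(NRS) if $N_A$ is controlled by some rate $\epsilon^A_{NRS}$. It* learns $\mathcal H$ under imputation *if $G_A$ is controlled by a rate $\epsilon_1(m,\delta)+\epsilon_2(m,\epsilon,\delta)$ whose two terms are monotone and tend to $0$. If some algorithm does so, $\mathcal H$ is* learnable under imputation.

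This definition fixes two conventions, and the counterexamples of Section 4 depend on neither. First, [2] asks that $\epsilon_1,\epsilon_2$ decrease in all their arguments. We read this as non-increasing in $m$ and $\delta$ and non-decreasing in $\epsilon$, so that the bound improves as the noise shrinks.

Second, the definitions in [2] are printed with $c=1$, but its Theorem 1 certifies learnability under imputation by a bound that measures the noise at $\delta/3$. We make this slack explicit by allowing any constant $c$, and we do not claim an equivalence with $c=1$ on both sides. Without the slack, even a single model with a Lipschitz loss can fail to be learnable under imputation (see the remark after the proofs).

For a learnable class $\mathcal H$, Theorem 1 of [2] makes three assertions.

- **(S)** If some $A\in\mathcal A_{\mathcal H}$ is NRS, then $\mathcal H$ is learnable under imputation.
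- **(B)** For such an $A$ (with $c=1$), with probability larger than $1-\delta$,
$$R(A(T))\le\hat R_T(A(T))+\epsilon_L^A\big(m,\tfrac\delta3\big)+\epsilon^A_{NRS}\big(m,\epsilon_{\rm Corrupt}(m,\tfrac\delta3),\tfrac\delta3\big).$$
- **(N)** Under uniform convergence, the converse of (S) holds.

All three turn on the identity
$$G_A-N_A=R(A(T))-\hat R_S(A(T)). \tag{2}$$
Its right side resembles the quantity in Eq. (1), but it involves the model $A(T)$, about which Eq. (1) says nothing. This suggests the following hypothesis.

**Definition 2.** *A function $\gamma(m,\delta)$, tending to $0$ as $m\to\infty$, is a* transfer bound *for $A$ if for all $\mathcal D$, Corrupt, $m$, $\delta$,*
$$\Pr\Big[\,|R(A(T))-\hat R_S(A(T))|\le\gamma(m,\delta)\Big]>1-\delta .$$

Under uniform convergence, $\epsilon_{UC}$ is a transfer bound for every algorithm, simply because $A(T)\in\mathcal H$.

**Theorem 1.** *Let $A$ have a transfer bound $\gamma$. Then $A\in\mathcal A_{\mathcal H}$ with $\epsilon_L^A=\gamma$, and $A$ is NRS if and only if it learns $\mathcal H$ under imputation.*

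*More precisely, let one of $G_A,N_A$ be controlled by $r$ with constant $c$, and let $Q$ be the other. Then, for all $\epsilon\ge\epsilon_{\rm Corrupt}(m,c\delta)$,*
$$\Pr[\,Q\le\gamma(m,\delta)+r(m,\epsilon,\delta)\,]>1-2\delta. \tag{3}$$

**Corollary 1.** *Assertion (N) holds. Assertions (S) and (B) hold whenever $\epsilon^A_L$ is a transfer bound for $A$. In particular, they hold under uniform convergence with $\epsilon_L^A=\epsilon_{UC}$.*

Thus all three assertions are recovered if Eq. (1) is required of the model trained on the imputed data. In particular, applications of (B) in which $\epsilon_L^A$ comes from a uniform bound, such as a Rademacher bound, are justified. The equivalence holds for each algorithm separately, and Eq. (3) allows $\delta/2$ in place of $\delta/3$.

## 4 Noise Risk Stability Alone is Neither Sufficient nor Necessary

We now show that the hypothesis of Theorem 1 cannot be weakened to $A\in\mathcal A_{\mathcal H}$. Let $X=[0,1]$. Models predict a set of labels, and the loss is the miscoverage $l(x,y,h)=\mathbb 1[y\notin h(x)]$. For finite $F\subseteq Y$ and $t\in(0,1]$, define
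$$h_{F,t}(x)=\begin{cases}F&0<x<t\\ Y&\text{otherwise,}\end{cases}\qquad\quad g_{F,t}(x)=\begin{cases}\emptyset&0<x<t\\ Y\setminus F&\text{otherwise.}\end{cases}$$
Their losses are
$$l(x,y,h_{F,t})=\mathbb 1[\,0<x<t\text{ and }y\notin F\,],\qquad l(x,y,g_{F,t})=\mathbb 1[\,0<x<t\text{ or }y\in F\,].$$
Let $\mathcal H^\wedge$ be the class of all $h_{F,t}$ and $\mathcal H^\vee$ the class of all $g_{F,t}$. For a sample $U$, let $F(U)$ be its set of labels and $t(U)$ its smallest positive feature value, or $1$ if there is none. Set $A^\wedge(U)=h_{F(U),t(U)}$.

**Theorem 2.** *Let $Y=[0,1]$ or $Y=\{1,\dots,40\}$. The algorithm $A^\wedge$ is an empirical risk minimizer. It belongs to $\mathcal A_{\mathcal H^\wedge}$ with $\epsilon_L(m,\delta)=1/(m\delta)$, and it is NRS with $\epsilon_{NRS}=0$ and $c=1$. Nevertheless:*

1. *If $Y=[0,1]$, then $\mathcal H^\wedge$ is not learnable under imputation. Hence (S) is false.*
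2. *If $Y=\{1,\dots,40\}$, then $\mathcal H^\wedge$ satisfies uniform convergence, but (B) fails with these $\epsilon_L$ and $\epsilon_{NRS}$.*

The corruption responsible is an ordinary one: values below a detection limit are missing and are imputed by $0$. The algorithm $A^\wedge$ is stable because it memorizes the labels, but it generalizes because it sees the small feature values. Imputation erases these values and leaves the labels intact.

Campagner [2, Sect. 3] asks whether necessity survives without uniform convergence. It does not.

**Theorem 3.** *Let $Y=[0,1]$. Then $\mathcal H^\vee$ is learnable and is learnable under imputation, but no algorithm in $\mathcal A_{\mathcal H^\vee}$ is NRS.*

This example uses the fact that learnability under imputation bounds $G_A$ only from above, whereas Eq. (1) is two-sided. We leave open whether necessity holds in general when $|G_A|$ is controlled.

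## 5 Conclusion

In this article we showed that the gaps defining noise risk stability and learnability under imputation differ by the single term in Eq. (2). When that term is small, as under uniform convergence, a union bound makes the two notions equivalent. Ordinary learnability does not make it small, and under that assumption alone neither implication holds. Theorem 1 of [2] therefore needs an additional hypothesis, such as the one in Corollary 1.

## Proofs

### Proof of Theorem 1

When nothing is missing or altered we have $T=S$, so Definition 2 gives Eq. (1) with $\epsilon_L^A=\gamma$.

Let $Q'$ be the controlled gap. By Eq. (2), the event $|Q-Q'|>\gamma(m,\delta)$ has probability less than $\delta$. By assumption, so does the event $Q'>r(m,\epsilon,\delta)$. Outside these two events $Q\le\gamma(m,\delta)+r(m,\epsilon,\delta)$, which proves Eq. (3). Since $s=\gamma+r$ is a rate, $Q$ is controlled by $s(m,\epsilon,\delta/2)$ with constant $c/2$.

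This gives both implications, except that for $Q=G_A$ the rate must be written in monotone form. Let $n=\lceil2/\delta\rceil$, so that $\delta/3\le1/n\le\delta/2$. Take $\epsilon_1=0$ and
$$\epsilon_2(m,\epsilon,\delta)=\min\Big\{b,\ \sup_{m'\ge m,\ 0<\epsilon'\le\epsilon,\ 2\le j\le n}\max\{0,\,s(m',\epsilon',1/j)\}\Big\}.$$
This function is monotone by construction. It tends to $0$ as $m\to\infty$ and $\epsilon\to0$, because $j$ takes finitely many values. Since $G_A\le b$, Eq. (3) applied with $1/n$ in place of $\delta$ shows that $\epsilon_2$ controls $G_A$ with constant $c/3$. ∎

### Proof of Corollary 1

Given a transfer bound, (S) is one direction of Theorem 1. Assertion (B) is Eq. (3) with $Q=G_A$, with $\delta/3$ in place of $\delta$, and with $\epsilon=\epsilon_{\rm Corrupt}(m,\delta/3)$.

For (N), let $A$ learn $\mathcal H$ under imputation. It has the transfer bound $\epsilon_{UC}$, so by Theorem 1 it lies in $\mathcal A_{\mathcal H}$ and is NRS. ∎

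### Three facts used in Theorems 2 and 3

For $\eta\in[0,1)$, let $\mathcal D_\eta$ be the distribution with $x=\eta$ and $y$ uniform on $Y$. For $\eta>0$, let $\mathrm{Corrupt}^\eta$ hide the feature exactly when $x\le\eta$ and impute it by $0$. This moves every point by at most $\eta$, so the constant $\eta$ is a noise function for it under every distribution. We write $\Pr_\eta$ for probability under $\mathcal D_\eta$ and $\mathrm{Corrupt}^\eta$.

**(a)** *For every $\mathcal D$, the mass $p(S)=\mathcal D\{(x,y):0<x<t(S)\}$ is at most $1/(m\delta)$ with probability larger than $1-\delta$.*

We use the classical leave-one-out argument (see, e.g., [4]). Draw one more point $x_{m+1}$. If $0<x_{m+1}<t(S)$, then $x_{m+1}$ is the unique smallest positive value among $x_1,\dots,x_{m+1}$. By symmetry, $\mathbb E\,p(S)\le1/(m+1)$. Markov's inequality gives $\Pr[p(S)>1/(m\delta)]\le m\delta/(m+1)<\delta$.

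**(b)** *Let $Y=[0,1]$, let $B$ be any algorithm for $\mathcal H^\wedge$ or $\mathcal H^\vee$, and let $t_B$ be the threshold of $B(T)$. For each fixed $m$, $\Pr_\eta[t_B>\eta]\to1$ as $\eta\to0$.*

Under $\Pr_\eta$ the sample $T$ has law $\mathcal D_0^m$. Hence $t_B$ is a positive random variable whose law does not depend on $\eta$, and the claim follows.

**(c)** *Suppose that, for every large $m$, we have $\Pr_\eta[Q\ge\frac12]\ge\frac12$ for all sufficiently small $\eta>0$. Then $Q$ is not controlled by any rate, with any constant.*

Given a rate $r$, choose a large $m$ and an $\epsilon>0$ with $r(m,\epsilon,\frac12)<\frac12$. Control by $r$ would give $\Pr_\eta[Q<\frac12]>\frac12$ for every $\eta\le\epsilon$, a contradiction.

### Proof of Theorem 2

The model $A^\wedge(U)$ has zero loss on every point whose label occurs in $U$. So $A^\wedge$ minimizes the empirical risk, and $N_{A^\wedge}=0$ always, because $S$ and $T$ have the same labels. Moreover, $\hat R_S(A^\wedge(S))=0$ and $0\le R(A^\wedge(S))\le p(S)$. Fact (a) therefore gives Eq. (1) with $\epsilon_L=1/(m\delta)$.

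*Part 1.* Let $B$ be any algorithm for $\mathcal H^\wedge$. Under $\Pr_\eta$ all features of $T$ are $0$, so $\hat R_T(B(T))=0$. If $t_B>\eta$, then $R(B(T))=1$, because a finite set of labels has probability zero. By (b), $\Pr_\eta[G_B=1]\to1$ as $\eta\to0$, for every $m$. By (c), $G_B$ is not controlled.

*Part 2.* Fix $F$. Put $w=x$ if $x>0$ and $y\notin F$, and put $w=1$ otherwise. Then $l(x,y,h_{F,t})=\mathbb 1[w<t]$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [7] states that, for i.i.d. copies $w_1,\dots,w_m$ of a real random variable $w$ and every $u>0$,
$$\Pr\Big[\sup_t\Big|\tfrac1m\textstyle\sum_i\mathbb 1[w_i<t]-\Pr[w<t]\Big|>u\Big]\le2e^{-2mu^2}.$$
A union bound over the $2^{40}$ sets $F$ gives uniform convergence.

Now take $m=20$ and $\delta=\eta=\frac12$. Under $\Pr_\eta$ we have $t(T)=1$ and $|F(T)|\le20$, so
$$G_{A^\wedge}=1-\frac{|F(T)|}{40}\ge\frac12$$
with probability one. Assertion (B) would give $G_{A^\wedge}\le\epsilon_L(20,\frac16)=\frac3{10}$ with probability larger than $\frac12$. ∎

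### Proof of Theorem 3

The model $g_{\emptyset,t(S)}$ has empirical risk $0$ on $S$ and true risk $p(S)$, so $\mathcal H^\vee$ is learnable by (a).

The algorithm $A(U)=g_{F(U),1}$ satisfies $\hat R_T(A(T))=1$. Hence $G_A\le0$ always, and $A$ learns $\mathcal H^\vee$ under imputation with $\epsilon_1=\epsilon_2=0$ and $c=1$.

Now let $B\in\mathcal A_{\mathcal H^\vee}$. Every model in $\mathcal H^\vee$ has true risk $0$ under $\mathcal D_0$, and $T\sim\mathcal D_0^m$ under $\Pr_\eta$. Applying Eq. (1) to $\mathcal D_0$ with $\delta=\frac14$ gives, for all large $m$ and every $\eta$,
$$\Pr\nolimits_\eta\big[\hat R_T(B(T))\le\tfrac12\big]>\tfrac34 .$$
On the other hand, $\hat R_S(B(T))=1$ whenever $t_B>\eta$. By (b), this event has probability larger than $\frac34$ once $\eta$ is small. For such $m$ and $\eta$ we obtain $\Pr_\eta[N_B\ge\frac12]>\frac12$. By (c), $B$ is not NRS. ∎

### Remark on the constant $c$

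Let $X=\{0,1\}$, and let $\mathcal H$ consist of one model, with loss $l(x,y,h)=x$. For $m\ge2$, let $\mathrm{Corrupt}_S$ return $0$ if $x_1\ne x_2$ and $(x_1,\dots,x_m)\ne(1,0,\dots,0)$. In all other cases let it return $x$.

Under every distribution the noise is zero with probability larger than $\frac12$, so $\epsilon_{\rm Corrupt}(m,\frac12)$ may be taken arbitrarily small. For uniform $x$, however, all features of $T$ vanish with probability exactly $\frac12$, and then $G_A=\frac12$. Hence no rate controls $G_A$ with $c=1$.

## References

1. Ayme, A., Boyer, C., Dieuleveut, A., Scornet, E.: Naive imputation implicitly regularizes high-dimensional linear models. In: International Conference on Machine Learning, pp. 1320–1340 (2023)
2. Campagner, A.: Missing but not missed: On learnability under imputation. In: ECML PKDD (2025)
3. Daniely, A., Sabato, S., Ben-David, S., Shalev-Shwartz, S.: Multiclass learnability and the ERM principle. arXiv:1308.2893 (2013)
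4. Haussler, D., Littlestone, N., Warmuth, M.K.: Predicting {0,1}-functions on randomly drawn points. Information and Computation **115**(2), 248–292 (1994)
5. Josse, J., Chen, J.M., Prost, N., Varoquaux, G., Scornet, E.: On the consistency of supervised learning with missing values. Statistical Papers **65**(9), 5447–5479 (2024)
6. Le Morvan, M., Josse, J., Scornet, E., Varoquaux, G.: What's a good imputation to predict with missing values? Advances in Neural Information Processing Systems **34**, 11530–11540 (2021)
7. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. The Annals of Probability **18**(3), 1269–1283 (1990)
8. Michael, L.: Partial observability and learnability. Artificial Intelligence **174**(11), 639–669 (2010)
9. Moscovich, A., Rosset, S.: On the cross-validation bias due to unsupervised preprocessing. arXiv:1901.08974 (2019)
10. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. Journal of Machine Learning Research **11**, 2635–2670 (2010)
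11. Xu, H., Mannor, S.: Robustness and generalization. Machine Learning **86**(3), 391–423 (2012)
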